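# Default Delegations in Liquid Democracy: Deciding Pure Equilibrium Existence Is NP-Complete Even with Equal Turnout and Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the default delegation model of Brill et al. (2026), voters on a line choose fallback delegates before they know who will vote. Pure Nash equilibria were found in all of that paper's experiments, and the complexity of finding them was left open. We show that deciding whether one exists is NP-complete when positions are given in binary. This holds even if all voters have the same voting probability $p$ and the same tolerance $\tau$, and everybody accepts everybody as a representative. Any fixed rationals $p\in(0,1)$ and $\tau>0$ will do. In particular, these restrictions together do not guarantee an equilibrium.

## 1 Introduction

On a liquid democracy platform, a participant can name a *default delegate*, who receives the participant's ballot whenever the participant does not vote. The ballot is passed on until it reaches somebody who votes. Brill et al. [2026] model the choice of default delegates as a game. Voters lie on a line, turn out independently at random, and want to be represented by somebody within their *tolerance*, the closer the better. Under mild assumptions, pure Nash equilibria of this game contain delegation cycles, which explains why such cycles are seen in practice.

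This explanation applies when an equilibrium exists. Brill et al. prove existence for deterministic turnout, for two voters, and for three voters with mutual acceptance. Best-response dynamics also found an equilibrium in each of their 20,000 random instances. They give small counterexamples as well, but each has unequal voting probabilities and a voter who rejects some other voter. One may therefore hope for an existence theorem, or at least an efficient algorithm, once voters are sufficiently alike.

We show that there is no such theorem and, unless P = NP, no such algorithm. This holds even if voters differ only in their positions and these positions are arbitrarily close together.

### 1.1 Related Work

**Default Delegations.** The closest work is that of Brill et al. [2026], whose first open problem is the complexity of finding equilibria or welfare-maximizing profiles. We answer the part about equilibria. We know of no earlier hardness result for this game. Grossi et al. [2026] study voting power under default delegations with one turnout probability shared by all voters, as in our instances. They take the delegation graph as given.

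**Equilibria of Other Delegation Games.** Bloembergen et al. [2019] and Noel et al. [2021] study the existence and quality of equilibria when voting is a choice rather than a random event. In a model of that kind, Escoffier et al. [2019] prove that deciding existence is NP-complete for arbitrary rankings of representatives. However, if voters may delegate to anybody, an equilibrium always exists for single-peaked, symmetric or distance-based preferences [Escoffier et al., 2020]. In our instances all voters accept one another and rank representatives by distance on a line, so hardness needs a different source.

**Techniques.** Building a reduction around a gadget with no equilibrium is standard; see Escoffier et al. [2019] for an example. Our elementary comparisons of delegation paths are close to the lemmas on individually optimal paths in the appendix of Brill et al. [2026].

### 1.2 Our Contribution

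**Existence of Nash Equilibria.** Fix a common rational voting probability $p\in(0,1)$ and a common rational tolerance $\tau>0$. We prove that deciding whether a pure equilibrium exists is NP-complete for positions given in binary, even if all voters lie in a prescribed short interval (Section 3). In the remaining cases, $p\in\{0,1\}$ or $\tau=0$, an equilibrium always exists.

**Structure of Nash Equilibria.** The main technical step is to determine all pure equilibria of an instance with five groups of co-located voters (Section 4). The size of a group determines its behavior. A large group prefers to delegate to a neighboring group that delegates back and closes a cycle. A smaller group prefers a neighbor that does not. This conflict leaves one stable pattern of delegations between the groups, but it leaves the order within each group free. Section 5 encodes Subset Sum in that order.

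Complete proofs are given in the Appendix.

## 2 The Default Delegation Model

**Instances and Profiles.** There is a set $V$ of $n$ voters. Voter $i$ has a position $x_i\in[0,1]$, a voting probability $p_i\in[0,1]$ and a tolerance $\tau_i\ge0$. Let $\mathrm{dist}(i,j)=|x_i-x_j|$. Voter $i$ *accepts* $j$ if $\mathrm{dist}(i,j)\le\tau_i$. An instance is in *general position* if $\mathrm{dist}(i,j)\notin\{0,\tau_i\}$ for all $i\ne j$.

A *profile* $\boldsymbol d$ assigns a delegate $d(i)\in V$ to each voter. Let $(y_0,y_1,\dots,y_L)$, with $y_0=i$, be the longest simple path obtained by following delegations from $i$. We call $(y_1,\dots,y_L)$ the *route* of $i$. A voter is *cyclic* if it lies on a delegation cycle. Unlike Brill et al., we count self-loops as cycles.

**Utility and Equilibria.** The utility of voter $i$ is
$$u_i(\boldsymbol d)=\sum_{\ell=0}^{L}\bigl(\tau_i-\mathrm{dist}(i,y_\ell)\bigr)\,p_{y_\ell}\prod_{r<\ell}(1-p_{y_r}).$$
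A profile is a (pure) *Nash equilibrium* (NE) if no voter can strictly increase their utility by changing their own delegate.

**Definition 1.** An instance is *$(p,\tau)$-uniform* if $p_i=p$ and $\tau_i=\tau$ for all $i$.

**Costs.** Translating positions, or scaling positions and tolerances by the same positive factor, preserves equilibria. We therefore work on the real line with a common tolerance $T$ that exceeds all distances, and rescale at the end. Until the last step we allow voters to share a position.

Let $p\in(0,1)$ and $q=1-p$. For a sequence of voters $S=(y_1,\dots,y_L)$, put
$$f_i(S)=\sum_{\ell=1}^{L}pq^{\ell-1}\,\mathrm{dist}(i,y_\ell)+q^LT. \tag{1}$$
The *cost* $c_i$ is the value of $f_i$ on the route of $i$. Since $u_i=T-qc_i$, voters minimize their costs. The weights in (1) sum to one. Hence $0<f_i(S)\le T$, and appending a voter to $S$ lowers $f_i(S)$.

**Groups.** A *group* consists of all voters at one position. Distinct members of a group are *mates*. An *exit* is a voter who delegates outside their group.

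**Lemma 1.** *In every NE of a uniform instance with $p\in(0,1)$ and all distances below $T$, the following hold.*

- *(a) $c_i\le f_i(S)$ for every suffix $S$ of the route of $i$. Moreover, $\mathrm{dist}(i,d(i))\le c_i$.*
- *(b) If $i$ and $j$ are mates and $i$ is not on the route of $j$, then $c_i\le qc_j$.*
- *(c) If $i$ and $d(i)$ are mates, then $c_i\le c_{d(i)}$.*
- *(d) If $i$ is cyclic, $j$ is not, and $d(j)=d(i)$, then $c_i\le\mathrm{dist}(i,j)$.*
- *(e) The cyclic members of a group lie on one cycle, and on the route of every non-cyclic member. The non-cyclic members can be numbered $v_1,\dots,v_r$ so that $v_{j'}$ is on the route of $v_j$ exactly when $j'>j$. If $v_j$ is not an exit, it delegates to $v_{j+1}$ when $j<r$, and to a cyclic mate when $j=r$.*

## 3 Existence of Nash Equilibria

Our main result is the following.

**Theorem 2.** *Fix rationals $p\in(0,1)$, $\tau>0$ and $0<w<\min\{\tau,1\}$. Given distinct rational positions in $[0,w]$, written in binary, it is NP-complete to decide whether the $(p,\tau)$-uniform instance with these positions has a Nash equilibrium.*

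Since $w<\tau$, these instances are in general position and everybody accepts everybody. The result therefore does not depend on how unacceptable representatives are valued. The instances also satisfy the hypotheses of the cycle theorem of Brill et al. [2026, Theorem 5], namely mutual acceptance and no deterministic voters.

Theorem 2 determines which rational common parameters guarantee existence.

**Corollary 3.** *Let $p\in[0,1]$ and $\tau\ge0$ be rational. Every $(p,\tau)$-uniform instance has an NE if and only if $p\in\{0,1\}$ or $\tau=0$. In all other cases there is a counterexample in which everybody accepts everybody. It remains a counterexample under all sufficiently small changes to the positions, probabilities and tolerances.*

It also limits how far one can improve on trying all $n^n$ profiles.

**Corollary 4.** *Consider the instances of Theorem 2. Unless P = NP, no polynomial-time algorithm finds an NE whenever one exists. Under the Exponential Time Hypothesis, existence cannot be decided in time $2^{o(n)}$ times a polynomial in the input length.*

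The next two sections develop the proof of Theorem 2.

## 4 Structure of Nash Equilibria in a Five-Group Instance

### 4.1 The Base Instance

Fix a rational $p\in(0,1)$, and let $b$ be the denominator of $q$. Choose a prime $\rho>b$ and put $\kappa=1+1/\rho$. Then
$$q\kappa<1<\kappa\le 4/3.$$
Choose an integer $h$ with $\lambda:=q^{-h}\ge4$. For an integer $k$, let
$$\varepsilon=q^k,\qquad \mu=q^{k-h}=\lambda\varepsilon,\qquad \omega=q^{6k},\qquad T=\kappa q^{1-k}.$$
Throughout, $k$ is sufficiently large in terms of $p$, and the constants in $O(\cdot)$ depend only on $p$.

The *base instance* $\mathcal I_k$ is $(p,T)$-uniform and has five groups, listed here from left to right.

| Group | $A$ | $B$ | $C$ | $D$ | $E$ |
|---|---|---|---|---|---|
| Size | $6k$ | $k-h$ | $k$ | $k-h$ | $6k$ |

Let $g_1,\dots,g_4$ be the gaps between consecutive groups. We write, for example, $f_C(B,A)$ for the value of (1), seen from $C$, on the sequence that lists all of $B$ and then all of $A$. Set
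$$g_2=1+\mu(1-\omega)\varepsilon,\qquad g_3=1,\qquad g_4=g_1+(1-\mu\omega)\varepsilon .$$
Then
$$\begin{aligned}
f_C(B,A)&=(1-\mu\omega)g_2+\mu(1-\omega)g_1+\mu\omega T,\\
f_C(D,E)&=(1-\mu\omega)+\mu(1-\omega)g_4+\mu\omega T,\\
f_B(A)&=(1-\omega)g_1+\omega T,\\
f_B(C,D,E)&=(1-\varepsilon)g_2+\varepsilon(1-\mu)(g_2+1)+\varepsilon\mu(1-\omega)(g_2+1+g_4)+\varepsilon\mu\omega T.
\end{aligned}$$
The first two expressions are equal for every $g_1$. The difference of the last two is affine in $g_1$ with slope $(1-\omega)(1-\varepsilon\mu)$, and we let $g_1$ be its root. This gives two exact ties:
$$f_B(A)=f_B(C,D,E),\qquad f_C(B,A)=f_C(D,E). \tag{2}$$
Since $\omega T=O(\varepsilon^5)$, we have
$$g_1=1+\varepsilon+O(\varepsilon^2),\qquad g_2=1+O(\varepsilon^2),\qquad g_4=1+2\varepsilon+O(\varepsilon^2).$$
All gaps are rational and at least $1$, and the total width is $4+O(\varepsilon)<T$. By Lemma 1(a), every exit in an NE has cost at least $1$.

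For $K\in\{B,C,D\}$, let $\kappa_K=q^{|K|-1}T$. This is the cost of a route consisting of all of one's mates, and no route inside one's own group costs less. We have $\kappa_C=\kappa<2$ and $\kappa_B=\kappa_D=\lambda\kappa>4$.

### 4.2 Delegations Within Groups

A group is a *chain* if its members can be ordered so that each delegates to the next and the last one is an exit. The first member is the *head* and the last is the *tail*. A voter is *cheap* if their cost is at most $1+\varepsilon^{1/4}$.

**Definition 2.** A profile of $\mathcal I_k$ is *structured* if $A$ and $E$ each form a cycle, $B$, $C$ and $D$ are chains, and each tail delegates into an adjacent group.

The next three lemmas show that all equilibria are structured. The main difficulty is to exclude cycles that visit the same group several times.

**Lemma 5.** *In every NE of $\mathcal I_k$, each of $A$ and $E$ forms a cycle.*

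**Lemma 6.** *Consider an NE of $\mathcal I_k$ and a group $K\in\{B,C,D\}$ whose members are all cheap. Then $K$ is a chain, and either all or none of its members are cyclic.*

**Lemma 7.** *Every NE of $\mathcal I_k$ is structured.*

### 4.3 Delegations Between Groups

**Lemma 8.** *Consider a structured profile, a tail $t$, and a chain $K'$ adjacent to the group of $t$. Among the members of $K'$, the head is the unique best delegate for $t$.*

In effect, each of $B$, $C$ and $D$ only chooses between left and right. We write $K\to K'$ if the tail of $K$ delegates to the head of the chain $K'$, or to any member of $K'\in\{A,E\}$. Table 1 lists the costs that we need. Each follows directly from (1).

| Tail of | Delegates to | Given that | Cost up to $O(\varepsilon^2)$ |
|---|---|---|---|
| $B$ | $A$ | always | $1+\varepsilon$ |
| $B$ | $C$ | $C\to D\to E$ | $1+\varepsilon$ |
| $B$ | $C$ | $C\to B$ | $1+(\lambda\kappa-1)\varepsilon$ |
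| $D$ | $E$ | always | $1+2\varepsilon$ |
| $D$ | $C$ | $C\to B\to A$ | $1+\varepsilon$ |
| $D$ | $C$ | $C\to D$ | $1+(\lambda\kappa-1)\varepsilon$ |
| $C$ | $B$ (resp. $D$) | $B\to A$ (resp. $D\to E$) | $1+\mu$ |
| $C$ | $B$ (resp. $D$) | $B\to C$ (resp. $D\to C$) | $1+(\kappa-1)\mu$ |

*Table 1: Costs of the tails in structured profiles. Note that $\lambda\kappa-1>3$ and $\kappa-1\le1/3$.*

To interpret the table, suppose that the tail of $K$ delegates to a neighboring chain in which nobody votes. If that chain points away from $K$, the ballot ends up at distance about $2$. If it points back, the ballot returns to $K$ and the remaining cost is $\kappa_K$. Thus $C$ wants its neighbor to point back, while $B$ and $D$ want the opposite.

Call a structured profile *canonical* if $B\to A$ and $C\to D\to E$. The order within each group is arbitrary.

**Theorem 9.** *The Nash equilibria of $\mathcal I_k$ are exactly the canonical profiles. In a canonical profile, the following deviations leave the deviator's cost unchanged, and all others strictly increase it:*

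- *(i) the tail of $B$ switches to another member of $A$, or the tail of $D$ to another member of $E$;*
- *(ii) the tail of $B$ switches to the head of $C$;*
- *(iii) the tail of $C$ switches to the head of $B$.*

## 5 Encoding Subset Sum

We now move the members of $D$ slightly, so that the cost of passing through $D$ depends on their order. If this cost is too low, deviation (ii) becomes profitable. If it is too high, deviation (iii) does. An equilibrium thus requires an order that hits a narrow target.

An instance of Subset Sum consists of nonnegative integers $a_1,\dots,a_m$ with total $\sigma$, and an integer target $0\le a_0\le\sigma$. Deciding whether some subset sums to $a_0$ is NP-complete [Karp, 1972]. By padding with zeros, we may assume that $m$ exceeds any given constant. Let $k=2m+h$, so that $|D|=2m$.

Split $D$ into $m$ pairs and put $M=(\sigma+1)/(pq^{2m})$. In pair $j$, one voter gets the *offset* $z(v)=jM$. The other, called *marked*, gets the offset $z(v)=jM+a_jq^{2-2j}$. For an order $\pi=(v_1,\dots,v_{2m})$ of $D$, define
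$$\Phi(\pi)=\sum_{r=1}^{2m}q^{r-1}z(v_r),\qquad \Phi^*=M\sum_{j=1}^m j(1+q)q^{2j-2}+q\sigma+pa_0 .$$

**Lemma 10.** *If some subset sums to $a_0$, then $\Phi(\pi)=\Phi^*$ for some order $\pi$. Otherwise, $|\Phi(\pi)-\Phi^*|\ge p$ for every order $\pi$.*

The reduction displaces the members of $D$ by a tiny multiple of their offsets, recentered so that the ties (2) persist exactly when $\Phi(\pi)=\Phi^*$. It then moves $B$ slightly to the left. This creates enough slack to separate all co-located voters.

## 6 Conclusion

Equal voting probabilities, equal tolerances and universal acceptance do not guarantee a pure equilibrium of the default delegation game, and deciding existence remains NP-complete under all three. A general existence theorem must therefore restrict something else, such as the spacing of the voters or the admissible delegations.

Our result concerns exact equilibria in the worst case, so it is consistent with the experiments of Brill et al. The reduction uses positions with polynomially many bits, and the decisive utility differences are exponentially small. It does not prove strong NP-hardness or hardness for approximate equilibria. These questions remain open, as does the complexity of maximizing social welfare.

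## A Omitted Proofs

Theorem 2 and its corollaries are proved last, since they use the other statements.

### Proof of Lemma 1

(a) If $i$ switches to the first voter of a nonempty suffix $S$, the new route starts with $S$ and so costs at most $f_i(S)$. The empty suffix is obtained by a self-loop. This proves the first claim. If $d(i)\ne i$, write the route as $(d(i),S)$. Then
$$c_i=p\,\mathrm{dist}(i,d(i))+qf_i(S)\ge p\,\mathrm{dist}(i,d(i))+qc_i,$$
which gives the second claim.

(b) By switching to $j$, voter $i$ obtains the route consisting of $j$ followed by the route of $j$. Its cost is $qc_j$.

(c) Let $j=d(i)$. If $i$ is not cyclic, then $c_i=qc_j$. Otherwise, the routes of $i$ and $j$ are $(j,S)$ and $(S,i)$ for some $S$. The last term of (1) is the same for both, and the sum in (1) for $i$ is $q$ times that for $j$.

(d) Switching to $j$ puts $j$ in front of the route of $i$. Hence $c_i\le p\,\mathrm{dist}(i,j)+qc_i$.

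(e) Costs are positive, so (b) implies that of any two mates, at least one is on the route of the other. The route of a cyclic voter stays on its cycle, which gives the first claim. Two non-cyclic voters cannot be on each other's routes, so reachability orders the non-cyclic members linearly. Finally, if $v_j$ is not an exit, then $d(v_j)$ is the first mate on its route. Non-cyclic voters precede cyclic voters on any route, so this mate is $v_{j+1}$ if $j<r$, and it is cyclic if $j=r$. ∎

### Proof of Lemma 5

We treat $A$; the argument for $E$ is the same. We first show that $A$ has no exit, using $q^{2k-1}T=O(\varepsilon)$.

*Case 1: at least $2k$ members of $A$ are cyclic.* They lie on one cycle $Z$. Let $i$ have the largest cost among them, and let $j$ be the next member of $A$ along $Z$. The suffix of the route of $i$ that starts at $j$ has at least $2k-1$ voters. It consists of $j$ followed by a prefix of the route of $j$. By Lemma 1(a),
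$$c_i\le qc_j+q^{2k-1}T\le qc_i+O(\varepsilon),$$
so $c_i<1$. Hence no cyclic member is an exit, and $Z\subseteq A$. Every other member can delegate into $Z$ at cost at most $q^{2k}T<1$, so it is not an exit either.

*Case 2: fewer than $2k$ members are cyclic.* Number the others $v_1,\dots,v_r$ as in Lemma 1(e), where $r>4k$. For $j\le2k$, Lemma 1(b) gives $c_{v_j}\le q^{r-j}T<1$. So these voters are not exits, and $d(v_j)=v_{j+1}$ for $j\le 2k$. An exit of $A$ could switch to $v_1$ and obtain a route that starts with $2k$ mates. This route costs at most $q^{2k}T<1$, so there is no exit.

Thus all members of $A$ delegate within $A$, and by Lemma 1(e) there is exactly one cycle in $A$. If it missed some member, then some non-cyclic member would delegate into it. Lemma 1(d) would then give a voter of cost at most $0$, which is impossible. ∎

### Proof of Lemma 6

*Step 1: a non-cyclic exit of $K$ has no mate on its route.* If such an exit $i$ had a mate $j$ on its route, then $i$ would not be on the route of $j$. Lemma 1(b) would give
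$$1\le c_i\le qc_j\le q(1+\varepsilon^{1/4})<1.$$

If $K$ has no cyclic member, Step 1 and Lemma 1(e) show that $K$ is a chain. Assume from now on that $K$ meets a cycle $Z$. By Lemma 5, $Z\subseteq B\cup C\cup D$.

*Step 2: $K\subseteq Z$.* Otherwise, by Step 1 and Lemma 1(e), the last non-cyclic member $j$ of $K$ delegates to a mate on $Z$. Let $i$ be the predecessor of that mate on $Z$. Lemma 1(d) and (a) give
$$c_i\le\mathrm{dist}(i,j)=\mathrm{dist}(i,d(i))\le c_i ,$$
so $c_i=\mathrm{dist}(i,j)$.

Consider the ring of rationals whose reduced denominator is not divisible by $\rho$. Since $\rho>b$, it contains $p$, $q$ and $1/q$. It therefore contains $g_2$, and all distances within $B\cup C\cup D$. By (1), the equality $c_i=\mathrm{dist}(i,j)$ puts $q^{|Z|-1}T=\kappa q^{|Z|-k}$ in this ring. Then $\kappa=(\rho+1)/\rho$ is in the ring too, a contradiction.

*Step 3: the members of $K$ are consecutive on $Z$.* We have $Z\ne K$, since otherwise every member would have cost $\kappa_K\ge\kappa$ and would not be cheap. Write $Z$ cyclically as $U_1,R_1,\dots,U_r,R_r$, with nonempty blocks $R_j\subseteq K$ and $U_j\subseteq V\setminus K$. Suppose that $r\ge2$.

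Let $s_j=|U_j|$ and $s=\sum_js_j$. Let $e_j$ be the last voter of $R_j$, and put $e_0=e_r$. The route of the exit $e_{j-1}$ is $(U_j,S_j)$, where $S_j$ consists of $R_j$ followed by a prefix of the route of $e_j$. The length of $S_j$ is $|K|-1+s-s_j$. Therefore
$$F_j:=f_{e_{j-1}}(S_j)=\theta_j\,q^{|R_j|}+\kappa_K\,q^{s-s_j},\qquad 0\le\theta_j\le c_{e_j}\le1+\varepsilon^{1/4}. \tag{3}$$
By Lemma 1(a), $F_j\ge c_{e_{j-1}}\ge1$. Since $|R_j|\ge1$, this implies
$$\kappa_Kq^{s-s_j}\ge1-q(1+\varepsilon^{1/4})\ge p/2 .$$
So $s-s_j\le s_0$ for all $j$, where $s_0\ge 1$ is a constant depending only on $p$. As $r\ge2$, we get
$$r\le s\le(s-s_1)+(s-s_2)\le2s_0.$$

Now choose $j$ so that $R_j$ is longest. Then $|R_j|\ge(k-h)/(2s_0)$, so for large $k$ the first term of $F_j$ in (3) is less than $1-q\kappa$. The second term is $\kappa$ times an integer power of $q$, so it is either at most $q\kappa$ or at least $\kappa$. Because $F_j\ge1$, it is at least $\kappa$. All voters of $U_j$ are at distance at least $1$ from $K$, so
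$$c_{e_{j-1}}\ge(1-q^{s_j})+q^{s_j}\kappa\ge1+q^{2s_0}(\kappa-1).$$
For large $k$, this contradicts the cheapness of $e_{j-1}$. Hence $r=1$, and $K$ is a chain. ∎

### Proof of Lemma 7

By Lemma 5, members of $B$ and $D$ can obtain cost $1+O(\varepsilon)$ by delegating into $A$ and $E$, respectively. They are therefore cheap, and Lemma 6 applies to both groups. We show next that the members of $C$ are cheap.

Let $t$ be the tail of $B$. If a mate is on the route of $t$, then $t$ is cyclic, and by Lemma 6 so is all of $B$. Hence the route of $t$ consists of voters $y_1,\dots,y_L$ outside $B$, followed either by nobody or by all mates of $t$. For some $\kappa'\in\{T,\kappa_B\}$, we thus have
$$\sum_{\ell=1}^Lpq^{\ell-1}\bigl(\mathrm{dist}(t,y_\ell)-1\bigr)+q^L(\kappa'-1)=c_t-1=O(\varepsilon).$$
All terms on the left are nonnegative. If $L\le k/2+1$, the last term is at least $q\sqrt\varepsilon$. If $y_\ell\in D\cup E$ for some $\ell\le k/2+1$, its term is at least $p\sqrt\varepsilon$. Both are impossible for large $k$. So $L>k/2+1$, and $y_\ell\in A\cup C$ for all $\ell\le k/2+1$.

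Let $v\in C$ be a voter who is not cheap. Suppose that $v$ is not among $y_1,\dots,y_{\lfloor k/2\rfloor}$. Delegating to the head of $B$ then gives $v$ a route that starts with all of $B$ followed by these voters. Its cost is at most
$$g_2+5\mu+\mu q^{\lfloor k/2\rfloor}T=1+O(\sqrt\varepsilon),$$
so this deviation is profitable, a contradiction. Hence $v=y_\ell$ for some $\ell\le k/2$, and $d(v)=y_{\ell+1}\in A\cup C$.

The same argument with $D$ in place of $B$ gives $d(v)\in C\cup E$. Thus $y_{\ell+1}\in C$, and by Lemma 1(c) this voter is not cheap either. Choosing $v$ with the largest index $\ell$ gives a contradiction.

So all members of $C$ are cheap, and $C$ is a chain by Lemma 6. All three tails have cost below $2$. By Lemma 1(a), they delegate into adjacent groups. ∎

### Proof of Lemma 8

Let $K$ be the group of $t$, and let $g$ be the gap between $K$ and $K'$. Suppose that $t$ delegates to the $s$-th last member of $K'$, so that $s=|K'|$ corresponds to the head.

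First assume that the tail of $K'$ delegates into $K$. The route of $t$ consists of $s$ members of $K'$ and then $j\le|K|-1$ mates, where $j$ does not depend on $s$. Its cost is $g+q^s(q^jT-g)$. Since $q^jT\ge\kappa>g$, this strictly decreases in $s$.

Now assume that the tail of $K'$ delegates away from $K$. The route of $t$ consists of $s$ members of $K'$, then a nonempty sequence $(y_1,\dots,y_j)$ of voters beyond $K'$, and then at most $|K'|-s$ further members of $K'$. The middle sequence does not depend on $s$. If the route has length $L$, its cost is
$$g+q^s\sum_{\ell=1}^{j}pq^{\ell-1}\bigl(\mathrm{dist}(t,y_\ell)-g\bigr)+q^L(T-g).$$
The sum is positive, so the middle term strictly decreases in $s$. Moreover, $L\le|K'|+j$, with equality for $s=|K'|$. Thus the head is the unique best choice. ∎

### Proof of Theorem 9

*Every NE is canonical.* By Lemmas 7 and 8, an NE is structured and every tail that delegates into a chain delegates to its head. We can therefore use Table 1.

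Suppose that $C\to B$. Then the tail of $B$ strictly prefers $A$, so $B\to A$. Given $C\to B\to A$, the tail of $D$ strictly prefers $C$, so $D\to C$. Now the tail of $C$ gains by switching to the head of $D$, a contradiction.

Hence $C\to D$. Then the tail of $D$ strictly prefers $E$, so $D\to E$. If $B\to C$, the tail of $C$ would gain by switching to the head of $B$. So $B\to A$, and the profile is canonical.

*Deviations from a canonical profile.* There are three kinds of voters.

A member of $A$ or $E$ has cost $q^{6k-1}T=O(\varepsilon^5)$. Any other delegate in the same group gives a shorter route and hence a higher cost. A delegate outside the group gives cost at least $p$, which is also higher.

A tail has cost $1+O(\varepsilon)$. Delegating within its own group costs at least $\kappa$. Delegating into a non-adjacent group costs at least $2$, because the whole route then stays at distance at least $2$. For adjacent groups, the deviations (i) do not change the cost, and (2) shows the same for (ii) and (iii). By Table 1, the tail of $D$ is strictly worse off with the head of $C$. By Lemma 8, any other member of an adjacent chain is strictly worse than that chain's head.

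Finally, let $v$ be a member of a chain $K$ other than its tail $t$. Then $c_v=q^jc_t<c_t$, where $j\ge1$ is the number of members after $v$. Skipping ahead in the chain reduces $j$ and so raises the cost. A self-loop, or a delegation to an earlier member, costs at least $\kappa>c_t$.

It remains to consider a switch of $v$ to some $y\notin K$. In a canonical profile, the walk from $y$ either avoids $K$, or enters $K$ at its head and meets $v$ before $t$. So the new route of $v$ is a prefix of the route that $t$ would obtain by delegating to $y$. Since $t$ has no profitable deviation, the new route costs at least $c_t>c_v$. ∎

### Proof of Lemma 10

Call $\pi$ *sorted* if pair $j$ occupies places $2j-1$ and $2j$ for every $j$. For a sorted order, let $J$ be the set of pairs whose marked voter comes first. Every $J\subseteq\{1,\dots,m\}$ arises in this way. The extra offset of the marked voter of pair $j$ contributes $a_j$ to $\Phi(\pi)$ if $j\in J$, and $qa_j$ otherwise. Hence
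$$\Phi(\pi)-\Phi^*=p\Bigl(\sum_{j\in J}a_j-a_0\Bigr).$$
This is zero if $J$ is a solution, and at least $p$ in absolute value otherwise.

An unsorted order can be sorted by repeatedly swapping adjacent voters whose pair indices are in decreasing order. Each swap lowers the contribution of the terms $jM$ to $\Phi$ by at least $Mpq^{2m}=\sigma+1$. The extra offsets are nonnegative, and $q\sigma+pa_0\le\sigma$. Therefore $\Phi(\pi)-\Phi^*\ge1$ for every unsorted $\pi$. ∎

### Proof of Theorem 2

The problem is in NP, since all $n^2$ choices of a voter and a delegate can be evaluated exactly in polynomial time.

For hardness, take an instance of Subset Sum and define $k$ and the offsets as in Section 5. Pad the instance so that $k$ is large enough for Theorem 9, and so that $\mu\le1/2$ and $5\tau/T\le w$. The base instance has $n=15k-2h=O(m)$ voters.

**Construction.** Let $N$ be $b^n$ times the product of the denominators of $T,g_1,\dots,g_4$. By (1), every cost in every profile of $\mathcal I_k$ is an integer multiple of $1/N$. Put
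$$z^*=\frac{p\,\Phi^*}{1-\mu},\qquad \delta=\frac1{5N\bigl(1+\max_{v\in D}|z(v)-z^*|\bigr)},\qquad \Delta=\frac{\varepsilon p^2\delta}{3}.$$
We obtain an instance $\mathcal I'$ from $\mathcal I_k$ in three steps.

1. Add $\delta(z(v)-z^*)$ to the position of each $v\in D$.
2. Move every member of $B$ to the left by $\Delta$.
3. Move each voter to the right by an amount in $[0,\Delta/10]$, so that all positions become distinct. This can be done greedily with the $n$ candidate amounts $j\Delta/(10n)$, $j=1,\dots,n$.

No voter moves by more than $1/(5N)$ in total, so $\mathcal I'$ has width below $5$. Scaling by $\tau/T$ and translating gives a $(p,\tau)$-uniform instance with distinct positions in $[0,w]$ and the same equilibria as $\mathcal I'$. All numbers have polynomial length and can be computed in polynomial time.

**Strict preferences are preserved.** From $\mathcal I_k$ to $\mathcal I'$, each distance changes by at most $2/(5N)$, and hence so does each cost. A nonzero difference of two costs in $\mathcal I_k$ is at least $1/N$ in absolute value, so it keeps its sign. By Theorem 9, every NE of $\mathcal I'$ is canonical. Moreover, a canonical profile is an NE of $\mathcal I'$ exactly when none of the deviations (i), (ii) and (iii) is profitable.

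**The two ties.** Consider a canonical profile in which the chain $D$ has the order $\pi=(v_1,\dots,v_{2m})$. Since $\sum_{r=1}^{2m}pq^{r-1}=1-\mu$, we have
$$\xi:=\sum_{r=1}^{2m}pq^{r-1}\,\delta\bigl(z(v_r)-z^*\bigr)=p\delta\bigl(\Phi(\pi)-\Phi^*\bigr).$$
Steps 1 and 2 change the four costs in (2) as follows.

| Cost | $f_B(A)$ | $f_B(C,D,E)$ | $f_C(D,E)$ | $f_C(B,A)$ |
|---|---|---|---|---|
| Change | $-(1-\omega)\Delta$ | $\varepsilon\xi+(1-\varepsilon\mu\omega)\Delta$ | $\xi$ | $(1-\mu)\Delta$ |

Step 3 changes each distance, and hence each cost, by at most $\Delta/10$. In $\mathcal I'$, deviations (ii) and (iii) therefore change the deviator's cost by
$$G_B=\varepsilon\xi+(2-\omega-\varepsilon\mu\omega)\Delta+\eta_B\qquad\text{and}\qquad G_C=-\xi+(1-\mu)\Delta+\eta_C,$$
respectively, where $|\eta_B|,|\eta_C|\le\Delta/5$.

**Yes-instances.** By Lemma 10, some order $\pi$ has $\xi=0$. Take a canonical profile with this order of $D$. Let the tails of $B$ and $D$ delegate to the members of $A$ and $E$, respectively, that are best for them in $\mathcal I'$. Then no deviation of type (i) is profitable. Also $G_B>0$ and $G_C>0$, so the profile is an NE.

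**No-instances.** By Lemma 10, every canonical profile has $|\xi|\ge p^2\delta=3\Delta/\varepsilon$. If $\xi<0$, then $G_B\le-3\Delta+2\Delta+\Delta/5<0$. If $\xi>0$, then $G_C\le-3\Delta+\Delta+\Delta/5<0$. So every canonical profile has a profitable deviation, and $\mathcal I'$ has no NE. ∎

### Proof of Corollary 3

If $p\in\{0,1\}$, utilities do not depend on the profile. If $\tau=0$, no utility is positive, so the profile of self-loops is an NE.

In every other case, apply the reduction to a no-instance of Subset Sum, such as $a_1=2$ and $a_0=1$. The resulting instance has finitely many profiles, and each admits a strictly profitable deviation. Utilities are continuous in the positions, probabilities and tolerances, so these deviations remain profitable under sufficiently small changes. ∎

### Proof of Corollary 4

An algorithm that finds an NE in polynomial time whenever one exists would decide existence: run it up to its time bound and check its output. This gives the first claim.

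Under the Exponential Time Hypothesis, 3-SAT with $r$ variables and $s$ clauses cannot be solved in time $2^{o(r+s)}$ [Impagliazzo et al., 2001]. The standard polynomial-time reduction from 3-SAT to Subset Sum produces $2(r+s)$ numbers [Cormen et al., 2009, Section 34.5.5]. Our reduction then produces $O(r+s)$ voters and an input of polynomial length, which gives the second claim. ∎
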